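# Calibration Error for Hazard Ratios and Odds Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Heterogeneous treatment effects are often reported as ratios, but their calibration is usually assessed on an absolute scale. We ask how large a randomized trial must be to certify that predicted ratios are calibrated. We answer this up to constants for risk ratios, hazard ratios and odds ratios, in terms of the tolerance, the number of bins, and the Hölder smoothness $\beta$ of the outcome model in $d$ covariates. The three answers differ. Risk ratios need no smoothness, while odds ratios suffer from the curse of dimensionality despite randomization. Hazard ratios lie in between. With a fixed number of bins, their calibration function has minimax rate $n^{-(d+4\beta)/(3d+4\beta)}\vee n^{-1/2}$, which is faster than the classical rate for quadratic functionals whenever $\beta<d/4$. In that range, our optimal estimator discards all but a vanishing initial part of the follow-up.

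## 1 Introduction

Xu and Yadlowsky (2022) defined the $\ell_2$ expected calibration error for predictors of treatment heterogeneity ($\ell_2$-ECETH), denoted $\theta$, and gave a de-biased estimator of it. They recommend validating a model by rejecting $H_0:\theta\ge\epsilon$. Related work studies the assessment and repair of calibration for absolute effects (Hoogland et al., 2022; van der Laan et al., 2023) and optimal calibration tests for classifiers (Lee et al., 2023). Xu and Yadlowsky close by suggesting an extension to relative scales. We ask what that change of scale costs in sample size.

The difficulty is non-collapsibility. Even if all patients in a bin share one conditional hazard ratio or odds ratio, the ratio computed from the pooled bin is attenuated by variation in baseline risk (Gail et al., 1984). A correct model can therefore appear to exaggerate its effects. Removing the attenuation requires information about the baseline risk, which randomization does not supply.

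Three lines of work bear on this problem.

- The conditional hazard ratio with a covariate-dependent baseline was studied by Sasieni (1992) and Dabrowska (1997). Orthogonal methods attain the rate $n^{-1/2}$ when nuisance functions are estimated at rate $n^{-1/4}$ (Gao and Hastie, 2021; Vansteelandt et al., 2024). This corresponds to smoothness $d/2$.
- Smooth nonlinear functionals typically have minimax rate $n^{-4\beta/(d+4\beta)}\vee n^{-1/2}$ (Bickel and Ritov, 1988; Birgé and Massart, 1995; Robins et al., 2008, 2009).
- In mixed proportional hazards models, short durations are used to remove the effect of an unobserved, time-constant frailty (Elbers and Ridder, 1982; Honoré, 1990; Ishwaran, 1996; Horowitz, 1999).

In this paper, we combine short durations with higher-order bias correction. Below smoothness $d/4$, the combination improves on the classical functional rate, and we prove that it is optimal. We are not aware of an earlier minimax rate for the conditional hazard ratio in this range, even with a single bin. The lower bound uses a random baseline hazard that varies on finer covariate scales as time passes.

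## 2 Defining and Estimating Relative Calibration Error

Each patient has a bin label $G$, uniform on $\{1,\dots,K\}$, and covariates $X\in[0,1]^d$ with density $p_k$ in bin $k$. A model fitted on other data predicts the ratio $\Delta=\delta_G$, where the $\delta_k$ are distinct. The trial has $m$ independent patients in each arm $w\in\{0,1\}$ of each bin, so $n=2Km$. We write $E_k$ for expectation over $X\sim p_k$, and suppress the bin in the outcome models.

For a binary outcome with risks $\mu_w(x)$, define the calibration functions

$$\gamma_k^{\rm RR}=\frac{E_k\mu_1}{E_k\mu_0},\qquad \gamma_k^{\rm OR}=\frac{E_k[\mu_1(1-\mu_0)]}{E_k[\mu_0(1-\mu_1)]}.$$

The second uses the weighting of Mantel and Haenszel (1959).

For a survival time $T$, observed until follow-up ends at time 1, let $\lambda_w(t\mid x)$ be the conditional hazard and $\Lambda_w(t\mid x)$ its integral. We assume that there is a number $\gamma_k^{\rm HR}$ such that

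$$E_k\lambda_1(t\mid X)=\gamma_k^{\rm HR}\,E_k\lambda_0(t\mid X),\qquad 0\le t\le1. \tag{1}$$

This holds for every predictor under a Cox model $\lambda(t)e^{f_w(G,X)}$, however much heterogeneity the predictor misses. It also holds for an arbitrary baseline $\lambda_0(t\mid x)$ when the hazard ratio is constant within bins.

On each scale, $\gamma_k$ is a weighted mean of the conditional ratios in the bin, so a model that predicts the true conditional ratio is calibrated. The $\ell_2$-ECETH is

$$\theta=\frac1K\sum_{k=1}^K(\gamma_k-\delta_k)^2 .$$

Let $\|\cdot\|_\beta$ be the Hölder norm on $[0,1]^d$, including the supremum norm, and let $\|\cdot\|_0$ be the supremum norm. Put $b=\beta/d$.

**Assumption 1.** Fix $\beta\ge0$, $\kappa\in(0,1)$ and $L\ge4e^{1/\kappa}$.

- (a) Each $p_k$ is known and takes values in $[1/L,L]$.
- (b) All bins have $|\log\delta_k|\le1/\kappa$, and at least half have $|\log\delta_k|\ge\kappa$.
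- (c) For binary outcomes, $1/L\le\mu_w\le1-1/L$ and $\|\mu_w\|_\beta\le L$ in each bin. For survival outcomes, (1) holds, $\lambda_w\ge1/L$, and $\|\lambda_w(t\mid\cdot)\|_\beta\le L$ for every $t$.

No smoothness is assumed in time or across bins. The second part of (b) is used only for lower bounds. Constants $c,C$, and those implicit in $\asymp$, depend only on $\beta,d,\kappa,L$ and the test level $\alpha$.

### 2.1 Calibration Function Estimation

In each bin we estimate $\psi_k=\omega_k(\gamma_k-\delta_k)$, where the weight $\omega_k$ lies in $[L^{-2},L]$. On the three scales, $\psi_k$ is

$$\begin{aligned}
\text{RR:}\quad&E_k\mu_1-\delta_kE_k\mu_0,\\
\text{OR:}\quad&E_k\mu_1-\delta_kE_k\mu_0+(\delta_k-1)E_k[\mu_0\mu_1],\\
\text{HR:}\quad&t^{-1}\{E_k\Lambda_1(t\mid X)-\delta_kE_k\Lambda_0(t\mid X)\}.
\end{aligned}\tag{2}$$

By (1), we are free to choose the horizon $t\in(0,1]$.

#### 2.1.1 Choice of Estimators

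Fix a bin and write $p=p_k$. For $\beta>0$ and dyadic $h\le1$, let $\Pi$ be the orthogonal projection in $L^2(p)$ onto piecewise polynomials of degree less than $\beta$ on the grid of cubes of side $h$. Write $\Pi(x,x')$ for its kernel. From $N$ observations $(X_i,A_i)$ with $E[A\mid X]=F(X)$, form

$$\widehat F(x)=\frac1N\sum_{i=1}^N\Pi(x,X_i)A_i. \tag{3}$$

For binary outcomes, we estimate $E_k\mu_w$ by a sample mean. We estimate $E_k[\mu_0\mu_1]$ by $\int\widehat\mu_0\widehat\mu_1\,p$, with $\widehat\mu_w$ from (3).

For survival outcomes, fix an arm and let $A=1\{T\le t\}$. Then $\Lambda(t\mid x)=g(F(x))$, where $g(u)=-\log(1-u)$. If $\beta=0$, let $\widehat\Lambda$ be the mean of $N$ values of $A$.

If $\beta>0$, take $D+1$ independent folds of size $N$, where $D$ is a constant specified in Appendix A.1. Let $h$ and $H$ be the largest dyadic numbers with

$$h^d\le t/N,\qquad H^d\le N^{-1/2}.$$

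The first fold gives a pilot $\widetilde F$: use (3) with piecewise constants at scale $H$, and clip to $[0,1-e^{-Lt}]$. The other folds give copies $\widehat F_1,\dots,\widehat F_D$ of (3) at scale $h$. Set

$$\widehat\Lambda=\int\sum_{j=0}^D\frac{g^{(j)}(\widetilde F)}{j!}\prod_{l=1}^j(\widehat F_l-\widetilde F)\;p .$$

Expanding around a pilot follows Birgé and Massart (1995) and Robins et al. (2008). Using a separate fold for each factor follows Newey and Robins (2018).

#### 2.1.2 Approximation Error

**Lemma 1.** With $B=Ct(t/N)^{2b}$,

$$\frac{|E\widehat\Lambda-E_k\Lambda(t\mid X)|}{t}\le B,\qquad \operatorname{Var}\Big(\frac{\widehat\Lambda}{t}\Big)\le\frac{C}{Nt}+B^2 .$$

A short horizon reduces the bias in two ways. It makes $g$ nearly linear on the relevant range, which gives the factor $t$. It also lets the cells shrink to volume $t/N$ before the higher-order terms dominate the variance.

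### 2.2 A De-biased Statistic for the $\ell_2$-ECETH

Substitute these estimators into (2) on two independent halves of each bin, and compute

$$\widehat S=\frac1K\sum_{k=1}^K\widehat\psi_k^{(1)}\widehat\psi_k^{(2)}.$$

As in the robust estimator of Xu and Yadlowsky (2022), multiplying independent factors avoids the bias from squaring noise. The target $K^{-1}\sum_k\psi_k^2$ is within constant factors of $\theta$. We certify the model when $\widehat S\le\epsilon/(8L^4)$.

## 3 Sample Size for Checking Calibration

Fix $\alpha\in(0,1/2)$. Call a test *valid* if, under Assumption 1, it certifies with probability at most $\alpha$ whenever $\theta\ge\epsilon$, and with probability at least $1-\alpha$ whenever $\theta=0$. Let $m^*$ be the smallest $m$ for which a valid test exists. Define

$$m_0=\frac1{\epsilon\sqrt K},\qquad R=\max\{1,\ \epsilon^{-1/2}m_0^{-2b}\}.$$

**Theorem 1.** For all sufficiently small $\epsilon$, all $K\le\epsilon^{-2}$, and every choice of $(p_k,\delta_k)$ satisfying Assumption 1,

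$$m^*_{\rm RR}\asymp m_0,\qquad m^*_{\rm HR}\asymp m_0R^{1/(1+4b)},\qquad m^*_{\rm OR}\asymp m_0R^{1/(4b)},$$

where $m^*_{\rm OR}=\infty$ if $\beta=0$. The test of Section 2.2 attains these orders, and has power at least $1-\alpha$ whenever $\theta\le\epsilon/(64L^6)$. The lower bounds hold even when the conditional ratio is constant within each bin.

The last sentence shows that the lower bounds do not depend on the weights in our definitions of $\gamma_k$. Two special cases are as follows.

| Scale | Total sample size when $\beta=0$ | Smallest certifiable $\sqrt\epsilon$ for fixed $K$ and $0<\beta\le d/4$ |
|---|---|---|
| Risk ratio | $\sqrt K/\epsilon$ | $n^{-1/2}$ |
| Hazard ratio | $\sqrt K/\epsilon^{3/2}$ | $n^{-(d+4\beta)/(3d+4\beta)}$ |
| Odds ratio | $\infty$ | $n^{-4\beta/(d+4\beta)}$ |

For example, with twelve covariates and Lipschitz outcome models, the last column is $n^{-1/2}$, $n^{-2/5}$ and $n^{-1/4}$.

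Finer binning raises the smoothness needed to make the three scales equally easy. The threshold is $d/4$ for fixed $K$. It is $d/3$ for $K\asymp\epsilon^{-1/2}$, the resolution suited to a Lipschitz calibration function.

**Corollary 1.** For fixed $K$ on the hazard ratio scale, the minimax risks for the losses $\max_k|\widehat\gamma_k-\gamma_k|$ and $|\widehat\theta^{1/2}-\theta^{1/2}|$ both have order

$$n^{-(d+4\beta)/(3d+4\beta)}\vee n^{-1/2}.$$

They are attained with the horizon $t=\min\{1,\,n^{-(d-4\beta)/(3d+4\beta)}\}$.

The advantage of hazard ratios comes from the event times. If only survival status at time 1 is recorded, the odds ratio lower bound applies to hazard ratios too (Appendix A.4, Step 4).

Censoring before time 1 changes neither Theorem 1 nor Corollary 1, provided that it is conditionally independent of $T$ and has a known survival function bounded below. For the upper bounds, replace $A$ by its inverse-probability-weighted version, which is bounded and has the same conditional mean. The lower bounds persist because such censoring can be simulated.

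## 4 Discussion

The scale of a treatment effect changes the order of the sample size needed to validate it. Hazard ratios and odds ratios are both non-collapsible, yet only hazard ratios can be validated without modeling baseline risk. When $\beta=0$, our hazard ratio test does not use $X$ at all.

There are several limitations. For $\beta>0$, the estimators use the covariate densities and the value of $\beta$, and we do not determine the rates when these are unknown. The short horizon relies on (1) holding from the start of follow-up, so it is unsuitable for delayed effects. The hazard ratio lower bound uses prognostic effects that vary over time, and does not apply to the smaller multiplicative Cox model. Finally, we have not optimized constants or studied finite-sample performance.

## A PROOFS

### A.1 Approximation Error

Because $p$ is bounded above and below, equivalence of norms on polynomials gives $|\Pi(x,x')|\le Ch^{-d}1\{x\sim x'\}$. Here $x\sim x'$ means that the two points share a cube. Thus $\Pi$ is bounded in supremum norm. By Taylor's theorem, $\|f-\Pi f\|_\infty\le CMh^\beta$ whenever $f$ agrees on each cube with a function of Hölder norm at most $M$.

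If $0\le A\le C$ and $F\le Ct$, then (3) has mean $\Pi F$, and its covariance function $\Sigma$ satisfies

$$|\Sigma(x,x')|\le\frac{Ct}{N}\big(h^{-d}1\{x\sim x'\}+1\big),\qquad \iint|\Sigma|\,p\otimes p\le\frac{Ct}N. \tag{4}$$

*Proof of Lemma 1.* We have $0\le F\le1-e^{-Lt}$ and $\|F\|_\beta\le Ct$. If $\beta=0$, the lemma follows from $|g(F)-F|\le Ct^2$ and $\operatorname{Var}A\le Ct$. For $\beta>0$, set

$$\nu=\min\{1/4,\ (\beta\wedge1)/(2d)\},\qquad q=1+2b/\nu,\qquad D=\lceil1+2b+q\rceil .$$

**Step 1: The pilot.** Before clipping, the pilot has bias $O(H^{\beta\wedge1})$. Each of its cubes has expected count at least $c\sqrt N$. Clipping only reduces the error, so Rosenthal's inequality gives $\sup_xE|\widetilde F-F|^{2q}\le CN^{-2\nu q}$. Since $|\widetilde F-F|\le\min(1,Lt)$, it follows that

$$\Big\{E\Big(\int|\widetilde F-F|^{D+1}p\Big)^2\Big\}^{1/2}\le Ct^{2+2b}N^{-2b}. \tag{5}$$

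**Step 2: Conditional bias.** Condition on the pilot, and let $Q_x$ be the Taylor polynomial of $g$ of degree $D$ at $\widetilde F(x)$. Its coefficients are bounded, and they are constant on each $h$-cube because $h\le H$. Independence of the folds gives $E[\widehat\Lambda\mid\widetilde F]=\int Q_x(\Pi F)p$. The conditional bias is therefore

$$\int\{Q_x(F)-g(F)\}p+\int Q_x'(F)(\Pi F-F)p+O(t^2h^{2\beta}).$$

The first integral is controlled by (5).

For the second, write $Q_x'(F)=g'(\widetilde F)+M(x)$. The function $g'(\widetilde F)$ is in the range of $\Pi$. On each cube, $M$ is a polynomial in $F-\widetilde F$ with no constant term, so it agrees there with a function of Hölder norm at most $Ct$. By orthogonality, the second integral equals

$$\int(M-\Pi M)(\Pi F-F)p=O(t^2h^{2\beta}).$$

Hence the conditional bias has root mean square at most $Ct^2(t/N)^{2b}$.

**Step 3: Conditional variance.** Let $e=\Pi F-\widetilde F$, which is bounded. The $j$th term of $\widehat\Lambda$ has conditional variance at most

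$$C\iint\big|\{e(x)e(x')+\Sigma(x,x')\}^j-\{e(x)e(x')\}^j\big|\,p\otimes p .$$

Since $h^d\asymp t/N$, (4) shows that $\Sigma$ is bounded. The display is thus at most $C\iint|\Sigma|\,p\otimes p\le Ct/N$. The law of total variance completes the proof. ∎

### A.2 Upper Bounds

**Step 1: Combining bins.** Let $\zeta$ be a small constant. Suppose that each $\widehat\psi_k^{(i)}$ has

$$|\text{bias}|\le C\zeta\sqrt\epsilon,\qquad \text{variance}\le C\zeta/m_0, \tag{6}$$

with $C$ independent of $\zeta$. Put $s^2=E\widehat S=K^{-1}\sum_k(E\widehat\psi_k^{(1)})^2$. The triangle inequality and independence give

$$L^{-2}\sqrt\theta-C\zeta\sqrt\epsilon\le s\le L\sqrt\theta+C\zeta\sqrt\epsilon,\qquad \operatorname{Var}\widehat S\le C(\zeta^2\epsilon^2+\zeta\epsilon s^2).$$

For small $\zeta$, we have $s^2\ge\epsilon/(4L^4)$ if $\theta\ge\epsilon$, and $s^2\le\epsilon/(16L^4)$ if $\theta\le\epsilon/(64L^6)$. By Chebyshev's inequality, both error probabilities are $O(\zeta)$.

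**Step 2: Tuning.** For risk ratios, $N=\lceil m_0/\zeta\rceil$ gives (6).

For hazard ratios, take $t=\zeta R^{-1/(1+4b)}$ and $N=\lceil m_0/(\zeta t)\rceil$. Then $1/(Nt)\le\zeta/m_0$ and

$$t(t/N)^{2b}\le t^{1+4b}m_0^{-2b}\le\zeta\sqrt\epsilon .$$

Since $\epsilon\le1/m_0$, Lemma 1 gives (6) with $m=2(D+1)N\asymp m_0R^{1/(1+4b)}$. When $\beta=0$, read $D=0$.

For odds ratios with $\beta>0$, the bias of $\int\widehat\mu_0\widehat\mu_1p$ is

$$-\int(\mu_0-\Pi\mu_0)(\mu_1-\Pi\mu_1)p=O(h^{2\beta}).$$

By (4) with $t=1$, its variance is at most

$$C\iint(|\Sigma_0|+|\Sigma_1|+|\Sigma_0\Sigma_1|)\,p\otimes p\le C(N^{-1}+N^{-2}h^{-d}).$$

Take the largest dyadic $h$ with $h^{2\beta}\le\zeta\sqrt\epsilon$. Then (6) holds when $N$ is a large constant multiple of $\max\{m_0,\sqrt{m_0}\,\epsilon^{-1/(8b)}\}=m_0R^{1/(4b)}$. ∎

### A.3 Tools for the Lower Bounds

We perturb the bins with independent signs, following Ingster (1987). As in Robins et al. (2009) and Shen et al. (2020), we hide a change in the parameter behind a random nuisance function and study groups of nearby observations.

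Write $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This quantity is at most $\chi^2$, is subadditive over products, and bounds the square of the total variation distance.

**Lemma 2.** Let $P_\eta$, for $\eta\in\{\rho,2\rho,3\rho\}$, be laws of the data in one bin with a common covariate distribution. Suppose that the covariates determine a partition of the patients into clusters $I$. Suppose also that the conditional outcome density, relative to a product probability measure, is $\prod_If_I(\eta)$, where:

- (i) $f_I(2\rho)\ge c^{|I|}$;
- (ii) $f_I$ extends analytically in $\eta$ to a neighborhood of the complex disc $|\eta|\le\eta_0$, and $\|f_I(\eta)-1\|_2^2\le B_I$ on that disc.

Let $V=\sum_Ic^{-|I|}B_I$. If $6\rho\le\eta_0$, then, with $C$ depending only on $\eta_0$,

$$\mathsf H^2\big(P_{2\rho},\tfrac12P_\rho+\tfrac12P_{3\rho}\big)\le C\rho^4E[V+V^2].$$

*Proof.* Condition on the covariates. Cauchy's formula and Minkowski's inequality bound the $L^2$ norms of $f_I'$ and $f_I''$ by $C\sqrt{B_I}$ on $[0,\eta_0/2]$. Put $s_I^\pm=f_I(2\rho\pm\rho)/f_I(2\rho)-1$. In the $L^2$ space of the conditional law at $2\rho$,

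$$\sum_I\|s_I^\pm\|^2\le C\rho^2V,\qquad \sum_I\|s_I^++s_I^-\|^2\le C\rho^4V .$$

For signs $\xi,\xi'$, let $U_{\xi\xi'}=\sum_I\langle s_I^\xi,s_I^{\xi'}\rangle$. The conditional divergence of the mixture from $P_{2\rho}$ satisfies

$$1+\chi^2=\frac14\sum_{\xi,\xi'}\prod_I\big(1+\langle s_I^\xi,s_I^{\xi'}\rangle\big)\le\frac14\sum_{\xi,\xi'}e^{U_{\xi\xi'}},$$

because every factor is nonnegative. Moreover, $|U_{\xi\xi'}|\le C\rho^2V$, and the four values sum to at most $C\rho^4V$.

If $C\rho^2V\le1$, the inequality $e^u\le1+u+u^2$ gives $\chi^2\le C'\rho^4(V+V^2)$. Otherwise the same bound for $\mathsf H^2$ follows from $\mathsf H^2\le2$. Now average over the covariates. ∎

**A random field.** Fix a smooth function $\phi$ supported in $(-1,1)^d$ and equal to 1 on $[-\frac12,\frac12]^d$. For $0<h\le1$ and independent $U_v\sim{\rm Unif}[-\frac12,\frac12]$, define

$$Z^h(x)=\sqrt2\,\sin\Big(2\pi\sum_{v\in\mathbb Z^d}\phi(x/h-v)U_v\Big).$$

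It has four properties.

- At each $x$, some $U_v$ has coefficient 1, so the sum is uniform modulo 1. Hence $Z^h(x)$ has a fixed law, that of a bounded symmetric variable $Z$ with variance 1.
- The fields $Z^h$ and $-Z^h$ have the same law, as is seen by negating all $U_v$.
- Restrictions to sets at pairwise sup-distance at least $2h$ are mutually independent.
- Every realization satisfies $\|Z^h\|_\beta\le Ch^{-\beta}$.

**Counting clusters.** Join two of the $2m$ patients in a bin when $|X_i-X_{i'}|_\infty<2h$, and take the connected components as clusters. By a union bound over spanning trees, the expected number of connected sets of size $l\ge2$ is at most

$$\binom{2m}{l}l^{l-2}(L4^dh^d)^{l-1}\le m(Cmh^d)^{l-1}. \tag{7}$$

Suppose that $w_I\ge0$ depends only on the covariates in $I$. Put $M_a=\sum_{|I|\ge2}E[w_I^a1\{I\text{ connected}\}]$ for $a=1,2$. Distinct clusters are disjoint, and disjoint sets have independent covariates. So the sum $W$ of $w_I$ over nonsingleton clusters satisfies

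$$EW\le M_1,\qquad EW^2\le M_2+M_1^2. \tag{8}$$

### A.4 Lower Bounds

Give each bin with $|\log\delta_k|<\kappa$ a fixed calibrated law. In each remaining bin, we may assume $\delta_k\ge e^\kappa$ by exchanging the arms, which inverts all three ratios.

Put $\rho=C_0\sqrt\epsilon$ and $r_*=\delta_k-2\rho$. For small $\epsilon$, $r_*$ lies in the compact interval $[e^{\kappa/2},e^{1/\kappa}]$. We will construct mixtures $P_\eta$ of admissible laws whose conditional ratio is identically $r=r_*+\eta$.

Taking $\eta=2\rho$ in all these bins gives $\theta=0$. Taking $\eta$ independently and uniformly from $\{\rho,3\rho\}$ gives $\theta\ge\epsilon$ for a suitable $C_0(\kappa)$. A valid test requires total variation distance at least $1-2\alpha$ between these two mixtures.

We have $K\rho^4=C_0^4/m_0^2$ and $m_0\ge1$. By Lemma 2, it therefore suffices to show that

$$E[V+V^2]\le C\{\zeta m_0+(\zeta m_0)^2\} \tag{9}$$

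for a sufficiently small constant $\zeta$, with $C$ independent of $\zeta$.

**Step 1: No covariate effects.** Use constant hazards $(1,r)$ for hazard ratios, constant risks $(1/2,\,r/(1+r))$ for odds ratios, and constant risks $(1,r)/(4e^{1/\kappa})$ for risk ratios. Take the law at $\eta=0$ as the reference measure, and treat each patient as a cluster. Lemma 2 applies with $V\le Cm$.

Hence there is $c_2>0$ such that no valid test exists for $m\le c_2m_0$. This settles risk ratios and the case $R=1$. From now on, assume $m>c_2m_0$ and $R>1$, and set

$$t_0=\zeta m_0/m\le\zeta/c_2,\qquad h^d=t_0/m .$$

**Step 2: A random hazard.** The function $\Psi(z)=\log Ee^{zZ}$ is even and analytic near 0, and

$$\Psi(rz)-r\Psi(z)=\tfrac12r(r-1)z^2\{1+O(z^2)\}.$$

This has an odd analytic square root with nonzero derivative at 0. Inverting it gives a function $\mathcal A(r,v)$, odd in $v$, such that

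$$\Psi(r\mathcal A(r,v))-r\Psi(\mathcal A(r,v))=v^2. \tag{10}$$

By compactness, $\mathcal A$ is jointly analytic with bounded derivatives for complex $|r-r_*|\le c$ and $|v|\le c$, uniformly in $r_*$.

For $j\ge0$, let $t_j=2^jt_0$ and $h_j=2^{-j/(2\beta+1)}h$, and take independent fields $Z_j$ distributed as $Z^{h_j}$. Define

$$\varphi_j(t)=\cos\!\big(\tfrac\pi2\log_2(t/t_j)\big)\,1\{t_j/2\le t\le2t_j\},\qquad \Phi=\sum_{j\ge0}\varphi_j^2 .$$

At most two $\varphi_j$ are nonzero at any time, and $\Phi(t)=1$ for $t\ge t_0$. With $y=\sqrt\eta$ and $z_j(t)=\mathcal A(r,\,y\sqrt t\,\varphi_j(t))$, set

$$\Lambda_0(t\mid x)=t+\sum_j\{z_j(t)Z_j(x)+\Psi(z_j(t))\},\qquad \Lambda_1=r\Lambda_0 . \tag{11}$$

The hazards are the right derivatives of these functions.

On $[t_j/2,2t_j]$ we have $|z_j|\le C|y|\sqrt t$ and $|z_j'|\le C|y|/\sqrt t$. Consequently,

$$\|\lambda_0(t\mid\cdot)-1\|_\beta\le C\sup_j\sqrt{\eta/t_j}\;h_j^{-\beta}\le C\sqrt{\eta/t_0}\;h^{-\beta}.$$

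For a small constant $c_1$, this is at most $1/2$ for all $\eta\le3\rho$, provided that

$$\rho\le c_1t_0h^{2\beta}=c_1(\zeta m_0)^{1+2b}m^{-1-4b}. \tag{12}$$

Every realization then satisfies Assumption 1, with $\gamma_k=r$.

By (10), averaging over the fields gives, for every $x$,

$$Ee^{-\Lambda_0(t\mid x)}=e^{-t},\qquad Ee^{-\Lambda_1(t\mid x)}=e^{-r_*t-\eta t\{1-\Phi(t)\}}. \tag{13}$$

Thus the averaged survival curves do not depend on $\eta$ after time $t_0$.

**Step 3: Bounding the cluster densities.** Use the constant hazards $(1,r_*)$ as the reference law. Let $\ell_i$ be the likelihood ratio of patient $i$ given the fields. Since $h_j\le h$, the clusters are conditionally independent, and $f_I=E\prod_{i\in I}\ell_i$. Under (12), the hazards are bounded above and below, so condition (i) of Lemma 2 holds.

Now let $y$ be complex with $|y|\le y_0$, a small constant, and put $r=r_*+y^2$. The formulas above remain analytic in $y$, and (13) remains true, although they need not define probability laws. Replacing $y$ by $-y$ is equivalent to negating every field. Hence $f_I$ is even in $y$, and so is analytic in $\eta$ for $|\eta|\le y_0^2$.

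Uniformly on this disc, $|\Lambda_w|\le C$. So $|\ell_i|\le C$ for a patient who survives to time 1, and for an event at time $t$,

$$|\ell_i|^2\le C\big(1+t^{-1}1\{t\ge t_0/2\}\big). \tag{14}$$

We bound $w_I=c^{-|I|}B_I$ in three cases.

*Singletons.* By (13), $f_I-1$ vanishes unless an event occurs by time $t_0$. It is bounded there, because $t\{1-\Phi(t)\}$ has a bounded derivative. So we may take $w_I=Ct_0$.

*Pairs.* Let $j_I$ be the least $j$ with $2h_j\le|X_i-X_{i'}|_\infty$. The fields with $j\ge j_I$ are independent at the two points. Therefore $f_I=E[\bar\ell_i\bar\ell_{i'}]$, where $\bar\ell_i=E[\ell_i\mid Z_j,\ j<j_I]$.

After time $t_{j_I}$, the fields with $j<j_I$ no longer appear in (11). By (13), $\bar\ell_i=1$ for events after that time. Together with (14), this gives

$$\|\bar\ell_i\|_2^2\le C+C\int_{t_0/2}^{t_{j_I}}\frac{dt}t\le C(j_I+1).$$

By Jensen's inequality, we may take $w_I=C(j_I+1)^2$. The pair is connected exactly when $j_I>0$, and $P(j_I>j)\le Ch^d2^{-jd/(2\beta+1)}$. Pairs therefore contribute at most $Cm^2h^d=Cmt_0$ to each of $M_1$ and $M_2$.

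*Larger clusters.* By (14) and Jensen's inequality, we may take $w_I=\{C\log(e/t_0)\}^{|I|}$. By (7), these sets contribute at most

$$\sum_{l\ge3}m(Ct_0)^{l-1}\{C\log(e/t_0)\}^{2l}\le Cmt_0^2\log^6(e/t_0)\le Cmt_0$$

to each of $M_1$ and $M_2$, once $\zeta$, and hence $t_0$, is small.

Since $mt_0=\zeta m_0$, these bounds and (8) prove (9). With $\zeta$ fixed, (12) holds whenever

$$m\le c\,\big(m_0^{1+2b}\epsilon^{-1/2}\big)^{1/(1+4b)}=c\,m_0R^{1/(1+4b)}.$$

This is the lower bound for hazard ratios.

**Step 4: Odds ratios.** Let $g_r(u)=ru/\{1+(r-1)u\}$, and set

$$\mu_0(x)=\tfrac12+zZ^h(x),\qquad \mu_1=g_r(\mu_0).$$

The conditional odds ratio is then $r$. We choose $z$ to solve

$$Eg_{r_*+\eta}(\tfrac12+zZ)=g_{r_*}(\tfrac12).$$

The left side is analytic in $(\eta,z^2)$ near 0. Its derivative in $\eta$ is positive, and its derivative in $z^2$ is $g_{r_*}''(\frac12)/2<0$. The implicit function theorem gives $z^2=\eta\,v(\eta)$ with $v$ analytic and $v(0)>0$. Take $z=y\sqrt{v(y^2)}$, which is odd and analytic in $y=\sqrt\eta$.

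All realizations are admissible, and condition (i) of Lemma 2 holds, provided that

$$\rho\le c_1h^{2\beta}=c_1(\zeta m_0)^{2b}m^{-4b}. \tag{15}$$

Use the law at $\eta=0$ as the reference. As before, each $f_I$ is analytic in $\eta$ on a fixed disc. Singletons have $f_I\equiv1$, and for other clusters we may take $w_I=C^{|I|}$. Equations (7) and (8) now give (9).

If $b>0$, then (15) holds for $m\le c\,m_0R^{1/(4b)}$. If $b=0$, it holds for every $m$. This completes the proof of Theorem 1. ∎

Step 4 uses only analyticity of $g_r$ and the signs of its two derivatives. It therefore also applies to $g_r(u)=1-(1-u)^r$. That choice describes time-constant hazards with ratio $r$, observed only through survival status at time 1.

### A.5 Estimation Rate

*Proof of Corollary 1.* Take $N\asymp n$ and $\widehat\gamma_k=\widehat\Lambda_1/\max\{\widehat\Lambda_0,t/L\}$, where subscripts on $\widehat\Lambda$ denote arms. Since $E_k\Lambda_0(t\mid X)\ge t/L$ and $\gamma_k\le L^2$, Lemma 1 gives

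$$E|\widehat\gamma_k-\gamma_k|\le C\{(Nt)^{-1/2}+t^{1+2b}N^{-2b}\}.$$

The stated horizon yields the stated rate. The plug-in estimate of $\sqrt\theta$ has error at most $\max_k|\widehat\gamma_k-\gamma_k|$, so it attains the same rate. For the same reason, it suffices to prove the lower bound for $\sqrt\theta$.

Suppose that an estimator of $\sqrt\theta$ has worst-case risk at most $\alpha\sqrt\epsilon/2$. By Markov's inequality, certifying when it falls below $\sqrt\epsilon/2$ is a valid test. For fixed $K$, Theorem 1 then forces

$$n\ge c\max\{\epsilon^{-1},\ \epsilon^{-(3+4b)/(2+8b)}\}.$$

Solving for $\sqrt\epsilon$ gives the claim. ∎
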